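# Sex, Correlated Mutation and the Limits of Survival in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can an environment change before no system of inheritance keeps a population alive? We study this question for infinite haploid populations that cannot sense their environment. The environment is a finite Markov chain, the fitnesses of the phenotypes are given, and selection has strength $s$. We optimize over all genomes, genotype–phenotype maps and mutation matrices.

With two randomly alternating seasons, in which each phenotype alone declines, every asexual species needs seasons of mean length $\Omega(1/s)$ to survive. So does the multiplicative weights model of sex with independent mutation. A suitably designed sexual species, whose mutations strike several genes at once, survives seasons of length $\Theta(\log(1/s))$, and we find the optimal constant.

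Under nondegeneracy assumptions we also prove two general laws. If the environment switches at rate $p\to0$ and $s\le(\ln2)/2$, the best sexual species asymptotically matches a perfect sensor with a delay of $\log_2(1/(ps^2))$ generations. If the chain is fixed, all phenotypes are equally fit on average, and $s\to0$, the advantage of sex passes from a bounded factor to a power of $1/s$ at $2\lambda^2=1$. Here $\lambda$ is the rate at which the environment forgets fitness differences.

## 1 Introduction

A population without sensors learns about its environment only through selection. Wolf, Vazirani and Arkin [WVA05] showed that random switching can keep such a population alive when it reproduces asexually. Mehta, Panageas, Piliouras, Tetali and Vazirani [MPPTV17] took up the sexual case, using the description of sex by multiplicative weight updates (MWU) from [CLPV14]. In their model, sex without mutation leads to extinction, while sex with mutation permits survival if the environment changes slowly enough.

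These results show what mutation contributes to a sexual population. They leave open what sex contributes to a mutating one. A comparison on one fixed genome cannot settle this, because the asexual competitor might do better with other mutation rates, with mutator genes, or with a long inherited memory. We therefore fix only the ecology, meaning the environment chain and the fitness of each phenotype. We then ask what the best species of each kind can achieve.

The simplest case has two seasons and two phenotypes. The season flips with probability $p$ in each generation. The phenotype that matches the season has fitness $\exp(s/4)$ and the other has fitness $\exp(-3s/4)$, so either phenotype alone dies out.

**Informal Theorem 1:** In this environment, if $s/2\le p\le1/2$, every asexual species goes extinct. So does every MWU species whose genes mutate independently. For sexual species with arbitrary mutation matrices, the survival threshold as $s\to0$ is
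$$p=(1+o(1))\,\frac{\ln 2}{4\log_2(1/s)}.$$

Thus sex can tolerate exponentially shorter seasons. With many independent environmental factors, the gain also pays the twofold cost of sex (Corollary 7.2).

The reason is that an individual has $2^D$ ancestors $D$ generations back, and selection has biased each of them by about $s$ towards the phenotype favored at that time. Once $2^D$ exceeds $1/s^2$, a poll of these ancestors reveals the environment. Free recombination carries out the poll, provided that each ancestor's phenotype was written on many genes at once. Correlated mutation does the writing. The mutation events we use are drawn independently of both the genotype and the environment.

*The optimal lag.* No two-parent system of inheritance does substantially better than polling.

**Informal Theorem 2:** Let the environment switch at rates proportional to $p\to0$, let the fitness table be nondegenerate, and let $s\le(\ln2)/2$. The growth lost by the best sexual species is asymptotic to that lost by a population that observes the environment perfectly with a delay of $\log_2(1/(ps^2))$ generations. For asexual species and $p\ll s$, the corresponding delay is at least $(1-o(1))\ln(s/p)/s$.

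*A phase transition.* Sex can also help when the environment changes every few generations.

**Informal Theorem 3:** Fix a chain whose states differ in their relative fitnesses, and suppose all phenotypes have mean log-fitness zero. Let $\lambda$ be the decay rate of predictable fitness differences. As $s\to0$, the best asexual growth rate is $\Theta(s^2)$. The best sexual growth rate is $\Theta(s^2)$ if $2\lambda^2<1$, and $s^{1+2\log_2(1/\lambda)+o(1)}$ otherwise.

For two symmetric seasons the transition lies at $p=(2-\sqrt2)/4\approx0.146$. Seasons of seven generations on average already give sex an unbounded advantage as $s\to0$.

These theorems describe what inheritance systems can and cannot do. The species attaining the bounds are constructed, and we do not claim that they occur in nature.

**Organization of the paper.** Section 2 reviews earlier work, Section 3 defines the model, and Section 4 outlines the arguments. Sections 5 and 6 give the general upper bound and the construction. The three main theorems are proved in Sections 7, 8 and 9. Section 10 examines the assumptions and treats finite populations. Deferred proofs are in the Appendix.

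## 2 Related Work

The survival problem and the Markov model of the environment come from [WVA05, MPPTV17]. Kussell and Leibler [KL05] found that optimal random switching in a slow environment costs about the entropy rate of the environment, which has order $p\ln(1/p)$. Rivoire and Leibler [RL11] developed the optimization of growth over inheritance rules into a general theory for asexual populations; see also [DMB09]. Our asexual bounds are in the spirit of these works and serve as the baseline. Recent limits on asexual and non-genetic adaptation in specific models appear in [HFOC26, Mat26].

The closest work is by Zadorin and Rivoire [ZR21]. They extend the growth rate framework to sexual reproduction, solve it for the Gaussian infinitesimal model, and identify conditions that favor sex. Holmes, Nemenman and Weissman [HNW18] give a model in which rapid environmental change outweighs the twofold cost of sex. Both papers analyze particular families of inheritance rules. To our knowledge, the optimum over all two-parent rules, the exponential separation from all asexual rules, and the transition at $2\lambda^2=1$ are new.

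Several of our ideas have precedents. That the phenotypes of ancestors carry usable information about the environment is the basis of [XL16, NK21], for asexual lineages. Kanade [Kan11] showed that recombination can simulate parallel learning in Valiant's model of evolvability [Val09], where the target is fixed. Arora, Rabani and Vazirani [ARV94] demonstrated the computational power of random mating.

The condition $2\lambda^2>1$ has the form of the Kesten–Stigum bound [KS66, EKPS00]. In our setting the binary tree is the pedigree, and $\lambda$ belongs to the environment.

## 3 Preliminaries

**Notation:** For a distribution $P$ and a function $u$ on a finite set, write $P[u]=\sum_gP(g)u(g)$ and $\operatorname{osc}u=\max u-\min u$. The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Neither distance increases when a stochastic matrix is applied, and
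$$|P[u]-Q[u]|\le \operatorname{osc}(u)\,\mathrm{TV}(P,Q)\le\operatorname{osc}(u)\,h(P,Q).$$

### 3.1 Model of environment change

The environment $(e_t)_{t\ge0}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal E$ with $|\mathcal E|\ge2$. It has transition matrix $\Pi$ and stationary distribution $\pi$. Let $\mathcal F_t=\sigma(e_0,\dots,e_t)$.

There is a set $A$ of $n\ge2$ phenotypes. Phenotype $a$ has fitness
$$W^e_a=\exp(s f(e,a)),\qquad 0<s\le1,\quad \operatorname{osc}f(e,\cdot)\le1.$$
Put $\bar f(a)=\sum_e\pi_ef(e,a)$ and $(\Pi^kf)(e,a)=\sum_{e'}\Pi^k_{ee'}f(e',a)$. Define
$$f_k=\Pi^kf-\bar f,\qquad \omega_k=\max_e\operatorname{osc}f_k(e,\cdot),\qquad V_k=\sum_e\pi_e\max_a(\Pi^kf)(e,a).$$
A population that is told $e_{t-k}$ and adopts the phenotype of highest expected log-fitness grows at rate $sV_k$. This is what we mean by a *perfect sensor with delay $k$*.

The following assumptions apply only where stated.

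- **(A1)** Environments are distinguishable: $\gamma:=\min_{e\ne e'}\operatorname{osc}(f(e,\cdot)-f(e',\cdot))>0$.
- **(A2)** Each environment $e$ has a unique best phenotype $a_e$, and the $a_e$ are not all equal.
- **(A3)** No phenotype is favored on average: $\bar f\equiv0$.

### 3.2 Dynamics with and without sex

A *species* has a finite set of genotypes $G=S_1\times\dots\times S_L$, a map $\varphi:G\to A$, a stochastic mutation matrix $M$ on $G$, and an initial distribution $P_0$. These may depend on $s$, $f$ and $\Pi$, but not on the realized environments. Selection acts by
$$(\mathcal S_eP)(g)=\frac{P(g)W^e_{\varphi(g)}}{P[W^e_\varphi]}.$$
Genotype frequencies and population size evolve by
$$P_{t+1}=\Gamma(\mathcal S_{e_t}P_t),\qquad N^{t+1}=N^t\Phi^t,\qquad \Phi^t=P_t[W^{e_t}_\varphi]. \tag{1}$$

We consider three kinds of reproduction map $\Gamma$. Below, $P_I$ is the marginal of $P$ on a set $I$ of genes.

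- **Asexual** ($b=1$ parent): $\Gamma(P)=PM$.
- **Sexual** ($b=2$ parents): $\Gamma(P)=\big(\sum_Ir_I\,P_I\otimes P_{I^c}\big)M$, where $r$ is a distribution on subsets of genes. Uniform $r$ is *free recombination*.
- **MWU with independent mutation:** $P_0$ is a product distribution, $M=M_1\otimes\dots\otimes M_L$, and $\Gamma(P)=(P_{\{1\}}\otimes\dots\otimes P_{\{L\}})M$.

The noise-free dynamics of [MPPTV17], with or without mutation, are of the third kind with $L=2$.

As in that paper, the population *goes extinct* if $N^t<1$ for some $t$, and *survives* otherwise. A species *thrives* if $\liminf t^{-1}\ln N^t>0$ almost surely. In that case $\inf_tN^t/N^0>0$ almost surely, so its survival probability tends to one as $N^0\to\infty$.

**Definition 3.1.** The *optimal growth rate* of a class of species is the least $\Lambda$ such that every species in the class satisfies $\limsup t^{-1}\ln N^t\le\Lambda$ almost surely, from every initial environment. We write $\Lambda_1$, $\Lambda_2$ and $\Lambda_{\rm MWU}$ for the three classes.

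If this rate is negative, every species in the class goes extinct with probability one.

## 4 Overview of proofs

*Upper bounds.* One round of selection moves a population by $O(s)$ in Hellinger distance. One round of reproduction with $b$ parents stretches this distance by at most $\sqrt b$. The environment of $j$ generations ago therefore has influence $O(sb^{j/2})$ on the present population, while its predictive value is $\omega_j$, roughly $\lambda^j$. Summing over $j$ produces both the delay $2\log_2(1/s)$ and the threshold $\sqrt2\lambda=1$.

*The construction.* In each generation a few offspring try a random phenotype, which is recorded on a whole group of genes. After $D$ neutral generations, recombination has turned that group into a sample of the records of $2^D$ ancestors. The group is then read once and overwritten. This keeps different groups exactly independent.

*The sharp lag.* A population that keeps many individuals off the best phenotype pays for them continually. A population that keeps only a fraction near $p$ off it receives a weak signal when the environment switches. We show that this signal essentially at most doubles in each generation, even with the help of selection. Selection could speed it up only through genotypes with very large likelihood ratios. These arise only when two atypical parents mate, which is a second-order event.

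## 5 Limits on Every Species

The following two lemmas are proved in the Appendix.

**Lemma 5.1.** For all distributions $P,Q$ on $G$ and all environments $e,e'$:

1. $h(\Gamma P,\Gamma Q)\le\sqrt b\,h(P,Q)$ for asexual and sexual species.
2. $h(\mathcal S_eP,\mathcal S_eQ)\le\exp(s/2)\,h(P,Q)$.
3. $h(\mathcal S_eP,P)\le s/4$ and $\mathrm{KL}(\mathcal S_eP\,\|\,P)\le s^2/8$.
4. $h(\mathcal S_{e'}Q,\mathcal S_eQ)\le2s\sqrt{Q(\varphi\ne a)}$ for every $a\in A$.

**Lemma 5.2.** Fix a species. Let $e_0\sim\pi$, and allow $P_0$ to be any function of $e_0$ (product-valued in the MWU case). Suppose that $\mathbb E\sum_{t<T}\ln\Phi^t\le\alpha T+o(T)$ uniformly over these choices. Then $\limsup t^{-1}\ln N^t\le\alpha$ almost surely, from every initial condition.

**Theorem 5.3.** For $b\in\{1,2\}$ and every $k\ge0$,
$$\Lambda_b\le s\max_a\bar f(a)+\frac{s^2}8+\frac{s^2}4\sum_{j=1}^kb^{j/2}\omega_j+s\,\omega_{k+1}. \tag{2}$$
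The rate $\Lambda_{\rm MWU}$ satisfies (2) with $b=1$. Moreover,
$$\Lambda_2\le sV_k+s^22^{k/2}. \tag{3}$$

*Proof.* Work in the setting of Lemma 5.2. It suffices to bound $\mathbb E\ln\Phi^t$ for $t>k$. Hoeffding's lemma gives
$$\ln\Phi^t\le sP_t[f(e_t,\varphi)]+s^2/8.$$

For $0\le j\le k$ let $U_j=\Gamma^jP_{t-j}$. This is the population at time $t$ if selection is switched off for the last $j$ generations. It is $\mathcal F_{t-j-1}$-measurable, and $U_0=P_t$. Since $U_{j-1}=\Gamma^j(\mathcal S_{e_{t-j}}P_{t-j})$, Lemma 5.1 yields
$$\mathrm{TV}(U_{j-1},U_j)\le b^{j/2}s/4. \tag{4}$$

In the MWU case, put $P=P_{t-j}$ and let $\tilde P$ be the product of the marginals of $\mathcal S_{e_{t-j}}P$. Then $U_j=PM^j$ and $U_{j-1}=\tilde PM^j$. Because $P$ is a product distribution,
$$\mathrm{KL}(\tilde P\|P)\le\mathrm{KL}(\mathcal S_{e_{t-j}}P\|P)\le s^2/8.$$
Pinsker's inequality now gives (4) with $b=1$.

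Conditioning on $\mathcal F_{t-j}$, we get
$$\mathbb E\,(U_{j-1}-U_j)[f_0(e_t,\varphi)]=\mathbb E\,(U_{j-1}-U_j)[f_j(e_{t-j},\varphi)]\le\omega_jb^{j/2}s/4.$$
Likewise,
$$\mathbb E\,U_k[f_0(e_t,\varphi)]=\mathbb E\,U_k[f_{k+1}(e_{t-k-1},\varphi)]\le\omega_{k+1},$$
because $f_{k+1}(\cdot,a)$ has $\pi$-mean zero for each fixed $a$. Adding these bounds and using $f=\bar f+f_0$ proves (2).

For (3), summing (4) gives $\mathrm{TV}(U_0,U_k)\le\frac78s2^{k/2}$. Conditioning on $\mathcal F_{t-k}$ gives $\mathbb E\,U_k[f(e_t,\varphi)]\le V_k$. ∎

## 6 The Polling Species

Assume (A1). Fix a delay $D\ge1$ and an exploration rate $\eta\in(0,1]$.

**Genes.** There are $D+1$ groups of $2^D$ genes, and recombination is free. An allele is a pair $(i,x)$, with an *age* $i\in\{0,\dots,D\}$ and a *symbol* $x\in A\cup\{*\}$. Initially every gene in group $i$ carries $(i,*)$.

**Mutation.** Each offspring draws one symbol $X$, equal to $*$ with probability $1-\eta$ and to each $a\in A$ with probability $\eta/n$. All its alleles then change by
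$$(i,x)\mapsto(i+1,x)\quad(i<D),\qquad (D,x)\mapsto(0,X).$$
At any time there is one group of each age, and ages agree throughout the population.

**Phenotype.** If the group of age $0$ carries $a\in A$, the phenotype is $a$. Otherwise, let $\hat\nu(a)$ be the fraction of genes of age $D$ that carry $a$. Let $\hat e$ be the environment satisfying
$$\operatorname{osc}_{a\in A}\big(\ln\hat\nu(a)-sf(\hat e,a)\big)<\gamma s/2. \tag{5}$$
By (A1) there is at most one such environment. If there is none, or some $\hat\nu(a)$ vanishes, use a fixed default. The phenotype is a maximizer of $(\Pi^Df)(\hat e,\cdot)$. On genotypes that never occur, $\varphi$ is arbitrary.

**Lemma 6.1.** Under every $P_t$ the groups are independent. For $t\ge1$, let $\nu_t$ be the distribution on $A\cup\{*\}$ with
$$\nu_t(a)=\frac{\eta W^{e_t}_a}{n\Phi^t}\qquad(a\in A).$$
Under $P_{t+D}$, the group of age $D$ is distributed as follows. Draw $2^D$ independent symbols from $\nu_t$, and let each gene independently copy a uniformly chosen one.

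*Proof.* Suppose the groups are independent under $P_t$, as they are for $t=0$. Fitness depends only on the groups of ages $0$ and $D$. After selection, the groups of ages $0,\dots,D-1$ are therefore still independent, and those of ages $1,\dots,D-1$ have unchanged laws. For $t\ge1$, the common symbol of the age-$0$ group now has law $\nu_t$.

Free recombination acts independently on different groups. Mutation then replaces the oldest group by an independent symbol. Hence the groups are independent under $P_{t+1}$.

It follows that the law of the symbols in a group changes only by recombination between its selection at age $0$ and its arrival at age $D$. In $D$ rounds of free recombination, each gene independently follows a uniform path in a binary pedigree with $2^D$ independent leaves. ∎

**Lemma 6.2.** Let $c=\gamma^2/(4000n)$. For $t\ge1$ and every environment sequence,
$$P_{t+D}(\hat e\ne e_t)\le\xi:=4n\exp(-c\,\eta s^22^D).$$

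*Proof.* We have $\nu_t(a)\ge\eta/(3n)$. Put $\delta=\gamma s/20\le1/10$. A binomial variable of mean $\mu$ has relative error above $\delta$ with probability at most $2\exp(-\delta^2\mu/3)$.

Apply this to each $a\in A$ at both sampling stages of Lemma 6.1. The means are at least $0.3\,\eta2^D/n$ at the first stage, and also at the second if the first succeeds. So, outside an event of probability at most $\xi$, all the ratios $\hat\nu(a)/\nu_t(a)$ lie in $[(1-\delta)^2,(1+\delta)^2]$. Their logarithms then have absolute value below $\gamma s/4$. Since $\ln\nu_t-sf(e_t,\cdot)$ is constant on $A$, the environment $e_t$ satisfies (5). ∎

**Theorem 6.3.** Under (A1), the polling species almost surely satisfies
$$\liminf t^{-1}\ln N^t\ge s\,(V_D-\eta-\xi). \tag{6}$$
If (A3) also holds, then
$$\liminf t^{-1}\ln N^t\ge s\big((1-\eta)V_D-\xi\omega_D\big). \tag{7}$$

*Proof.* By Jensen's inequality, $\ln\Phi^t\ge sY_t$, where $Y_t=P_t[f(e_t,\varphi)]$.

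Let $t>D$. By Lemmas 6.1 and 6.2, the phenotype distribution at time $t$ is $\eta\cdot\text{uniform}+(1-\eta)\mu_t$. Here $\mu_t$ is $\mathcal F_{t-D}$-measurable and puts mass at least $1-\xi$ on a maximizer of $u_t:=(\Pi^Df)(e_{t-D},\cdot)$. Thus
$$\mathbb E[Y_t\mid\mathcal F_{t-D}]\ge\frac\eta n\sum_au_t(a)+(1-\eta)\max u_t-\xi\operatorname{osc}u_t. \tag{8}$$

Along each residue class modulo $D$, the variables $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-D}]$ are bounded martingale differences. Their averages therefore tend to zero almost surely.

The right side of (8) is at least $\max u_t-\eta-\xi$, so the ergodic theorem gives (6). Under (A3), its first term has stationary mean zero and $\operatorname{osc}u_t\le\omega_D$. This gives (7). ∎

## 7 Two Seasons: Survival or Extinction

Let $\mathcal E=A=\{-1,1\}$, and let the environment flip with probability $p\in(0,1/2]$. Fix $\theta\in(1/2,1)$ and put $f(e,a)=\mathbf 1[a=e]-\theta$. The example in the introduction has $\theta=3/4$. Assumption (A1) holds, and
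$$\bar f\equiv\tfrac12-\theta<0,\qquad\omega_k=(1-2p)^k,\qquad V_k=\tfrac12\big((1-2p)^k-(2\theta-1)\big).$$
Define
$$p^*=\frac{\ln\big(1/(2\theta-1)\big)}{4\log_2(1/s)}.$$

**Theorem 7.1 [Main 1].** Fix $\epsilon\in(0,1)$. In parts (b) and (c), let $s$ be sufficiently small in terms of $\theta$ and $\epsilon$.

**(a)** If $p\ge s/(8\theta-4)$, every asexual species and every MWU species with independent mutation goes extinct with probability one. If $p\le(1-\theta)^2s/6$, some asexual species thrives.

**(b)** One polling species thrives, with growth rate $\Omega(s)$, for all $p\le(1-\epsilon)p^*$. It has $O(s^{-2}\log(1/s))$ genes and $O(\log(1/s))$ alleles per gene.

**(c)** If $p\ge(1+\epsilon)p^*$, every sexual species goes extinct with probability one.

*Proof.* (a) Let $k\to\infty$ in (2). Both $\Lambda_1$ and $\Lambda_{\rm MWU}$ are at most
$$s\left(\tfrac12-\theta\right)+\frac{s^2(1-p)}{8p},$$
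which is negative when $p\ge s/(8\theta-4)$.

For the second claim, use a counter to redraw the phenotype uniformly every $T=\lceil2/(s(1-\theta))\rceil$ generations. At the start $t_0$ of a block, half the population matches $e_{t_0}$. The log-growth over the block is thus at least $-\ln2+s\sum_tf(e_t,e_{t_0})$. These lower bounds are independent and identically distributed across blocks. Since $pT\le(1-\theta)/2$, their mean is at least
$$-\ln2+sT(1-\theta-pT)\ge1-\ln2>0.$$

(b) Take $\eta=\frac16\big((2\theta-1)^{1-\epsilon}-(2\theta-1)\big)$. Choose $D=2\log_2(1/s)+O(1)$ so that $\xi\le\eta$. The phenotype chosen from a poll is $\hat e$, whatever the value of $p$. Uniformly for $p\le(1-\epsilon)p^*$,
$$(1-2p)^D\ge(2\theta-1)^{1-\epsilon}-o(1).$$
Hence $V_D\ge3\eta-o(1)$, and (6) gives growth rate at least $s\eta/2$.

(c) Choose $\delta>0$ with $(1-\delta)(1+\epsilon)>1$, and let $k=\lfloor2(1-\delta)\log_2(1/s)\rfloor$. By (3),
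$$\Lambda_2/s\le V_k+s^\delta\le\tfrac12\big((2\theta-1)^{(1-\delta)(1+\epsilon)}-(2\theta-1)\big)+o(1)<0.\qquad∎$$

Now let the environment consist of $K$ independent copies of this chain. A phenotype has $K$ coordinates, and its fitness is the product of the $K$ corresponding fitnesses. The dynamics are still given by (1). The Appendix proves the following.

**Corollary 7.2.** Let $s$ be small as above, and let $s/(4\theta-2)<p\le(1-\epsilon)p^*$. For every $K$, every asexual species goes extinct with probability one. For $K\ge C(\theta,\epsilon)/s$, some sexual species thrives even if all its fitnesses are halved.

## 8 Slowly Changing Environments: The Optimal Lag

Assume (A1) and (A2). Let $\Pi=I+pR$, where $R$ is a fixed irreducible rate matrix and $p\to0$. The table $f$ is fixed, while $s$ may vary with $p$.

The best conceivable growth rate is $sV_0$, and we study the loss $sV_0-\Lambda_b$. Put
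$$\Delta_{ee'}=f(e',a_{e'})-f(e',a_e)\in[0,1],\qquad\Delta=\sum_{e\ne e'}\pi_eR_{ee'}\Delta_{ee'}.$$
Irreducibility and (A2) give $\Delta>0$.

**Lemma 8.1.** Let $p\to0$, $k\ge1$ and $pk\to x\in[0,\infty]$. If $x=0$, then $V_0-V_k=(1+o(1))\Delta pk$. If $x>0$, then $V_k\to v(x)$, where $v$ is continuous on $(0,\infty]$ and $v(x)<V_0$.

*Proof.* If $x=0$, then $\Pi^k=I+pkR+O(p^2k^2)$, so $a_e$ eventually maximizes $(\Pi^kf)(e,\cdot)$. By stationarity, $V_0-V_k=\sum_{e,e'}\pi_e\Pi^k_{ee'}\Delta_{ee'}$, which gives the claim.

If $0<x<\infty$, then $\Pi^k\to\exp(xR)$. If $x=\infty$, every row of $\Pi^k$ tends to $\pi$, because distance from stationarity is nonincreasing in $k$. The limit matrix is continuous in $x\in(0,\infty]$ and has positive entries. No phenotype is best in all environments, so $v(x)<V_0$. ∎

We next compare two futures of the same population, one in which the environment stays at $e$ and one in which it switches to $e'$. For a distribution $P$, define
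$$Q_j=(\Gamma\mathcal S_e)^jP,\qquad Q'_j=(\Gamma\mathcal S_{e'})^jP,\qquad\varepsilon_j=Q_j(\varphi\ne a_e),\qquad H_j=h(Q'_j,Q_j)^2.$$
Call $(P,e)$ *$(k,\zeta)$-settled* if $\sum_{j<k}\varepsilon_j\le k\zeta$.

Lemma 5.1 gives
$$\sqrt{H_{j+1}}\le\sqrt b\,\big(\exp(s/2)\sqrt{H_j}+2s\sqrt{\varepsilon_j}\big).$$
Iterating and applying Cauchy–Schwarz, we find that a settled pair satisfies
$$H_j\le4s^2k^2\zeta\,(b\exp s)^k\qquad(j\le k). \tag{9}$$
When $s$ does not tend to zero, the factor $\exp(sk)$ is too large for a sharp result. The next lemma removes it.

**Lemma 8.2.** Let $b=2$, $s\le(\ln2)/2$ and $\delta\in(0,1]$. If $\varepsilon_j\le\varepsilon$ for all $j<k$, then
$$H_j\le C_\delta\,\varepsilon\,(2+2\delta)^j\qquad(j\le k),$$
where $C_\delta$ depends only on $\delta$.

*Proof.* We use the identity $\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\big\|\frac x{\|x\|}-\frac y{\|y\|}\big\|^2$, which implies
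$$\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|^2\le\frac{\|x-y\|^2}{\|x\|\|y\|}. \tag{10}$$
Put $\kappa=2+2\delta$, $u_j=\varepsilon\kappa^j$, and
$$J_j=\sum_g\big(Q'_j(g)-\kappa^jQ_j(g)\big)_+.$$
Fix $j<k$. Write $Y=\mathcal S_eQ_j$, $Y'=\mathcal S_{e'}Q'_j$ and $\tilde H=h(Y',Y)^2$.

*Selection.* Let $\mathcal B=\{\varphi\ne a_e\}$ and $z=Q_j(\mathcal B)+Q'_j(\mathcal B)$. Then $z\le2u_j+J_j$. Rescale the fitness vectors $w,w'$ of $e,e'$ so that both equal $1$ outside $\mathcal B$. Their entries then lie in $[1/\sqrt2,\sqrt2]$.

The vectors $x=\sqrt{w'Q'_j}$ and $y=\sqrt{wQ_j}$ satisfy $\|x-y\|^2\le H_j+2z$. Also $\|x\|^2\ge1-Q'_j(\mathcal B)/2\ge1/(1+z)$, and likewise $\|y\|^2\ge1/(1+z)$. Since $H_j\le2$ and $z\le2$, inequality (10) gives
$$\tilde H\le(H_j+2z)(1+z)\le H_j+8z\le H_j+16u_j+8J_j. \tag{11}$$
Furthermore, $Y'\le\sqrt2\,Q'_j$ and $Y\ge Q_j/\sqrt2$. Hence $Z:=\min(Y',2\kappa^jY)$ has mass at least $1-\sqrt2J_j$.

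*Mating.* The nonnegative measure $Y'\otimes Y'-Z\otimes Z$ has mass at most $2\sqrt2J_j\le3J_j$. Let $\mathcal U=\{Y'>(1+\delta)Y\}$. Outside $\mathcal U\times\mathcal U$,
$$Z\otimes Z\le2\kappa^j(1+\delta)\,Y\otimes Y=\kappa^{j+1}\,Y\otimes Y.$$
The definition of $\tilde H$ gives $Y'(\mathcal U)\le C_0\tilde H$, where $C_0=(1-(1+\delta)^{-1/2})^{-2}$.

The distributions $Q'_{j+1}$ and $Q_{j+1}$ are the images of $Y'\otimes Y'$ and $Y\otimes Y$ under one stochastic matrix. Such a matrix cannot increase the mass of the positive part of a signed measure. Together with Lemma 5.1, this yields
$$J_{j+1}\le3J_j+C_0^2\tilde H^2,\qquad H_{j+1}\le2\tilde H. \tag{12}$$

*Induction.* Set $C_1=24/\delta$ and $C_2=C_0^2(C_1+24)^2$. We claim that, as long as $u_j\le1/C_2$,
$$H_j\le C_1u_j\qquad\text{and}\qquad J_j\le C_2u_j^2.$$
Both quantities vanish at $j=0$. If the claim holds at $j$ and $u_j\le1/C_2$, then $J_j\le u_j$. So (11) gives $\tilde H\le(C_1+24)u_j=(1+\delta)C_1u_j$. Now (12) gives
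$$H_{j+1}\le C_1u_{j+1},\qquad J_{j+1}\le4C_2u_j^2\le C_2u_{j+1}^2.$$
When $u_j>1/C_2$, we have trivially $H_j\le2\le2C_2u_j$. So $C_\delta=2C_2$ works. ∎

The last ingredient turns a slow response into lost growth.

**Lemma 8.3.** Consider a sequence of parameters $(p,s,k,\zeta,\beta)$ with $k\ge1$, $\zeta\to0$, $\beta\to0$ and $pk=o(\zeta)$. Suppose that $\max_{j<k}H_j\le\beta^2$ for every $b$-parent species, every $(k,\zeta)$-settled pair and every $e'$. Then
$$sV_0-\Lambda_b\ge(1-o(1))\,\Delta spk.$$

*Proof.* Let $\ell_t=sf(e_t,a_{e_t})-\ln\Phi^t\ge0$. By (A2), there is $c_0>0$ depending only on $f$ such that
$$\ell_t\ge c_0s\,P_t(\varphi\ne a_{e_t}). \tag{13}$$
For every $a$ we have $\Phi^t/W^{e_t}_a\le1+2sP_t(\varphi\ne a)$. Therefore
$$\ell_t\ge s\big(f(e_t,a_{e_t})-f(e_t,a)\big)-2sP_t(\varphi\ne a). \tag{14}$$

Work in the setting of Lemma 5.2, with horizon $T>k$. Put $\mathcal L=\mathbb E\sum_{t<T}\ell_t$ and $\rho=\max_e|R_{ee}|$. Call a time $t\in[1,T-k]$ settled if $(P_t,e_{t-1})$ is settled. This event belongs to $\mathcal F_{t-1}$. Let $m$ be the expected number of unsettled times.

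Suppose $t$ is unsettled. With conditional probability at least $1-\rho pk\ge1/2$, the environment stays at $e_{t-1}$ throughout $[t,t+k-1]$. In that case (13) gives $\sum_{j<k}\ell_{t+j}\ge c_0sk\zeta$. Each generation lies in at most $k$ such windows, so
$$m\le\frac{2\mathcal L}{c_0s\zeta}. \tag{15}$$

Suppose instead that $t$ is settled and $e_{t-1}=e$. For $e'\ne e$, the environment equals $e'$ throughout $[t,t+k-1]$ with conditional probability at least $pR_{ee'}(1-\rho pk)$. In that case $P_{t+j}=Q'_j$, and so $P_{t+j}(\varphi\ne a_e)\le\varepsilon_j+\beta$. By (14),
$$\sum_{j<k}\ell_{t+j}\ge sk\,(\Delta_{ee'}-2\zeta-2\beta).$$

Windows of this second kind are disjoint, since each begins with a switch and contains no other. Summing over them and using $e_{t-1}\sim\pi$ gives
$$\mathcal L\ge spk\big((\Delta-o(1))(T-k)-\rho m\big).$$
Substituting (15), we obtain
$$\left(1+\frac{2\rho pk}{c_0\zeta}\right)\mathcal L\ge(\Delta-o(1))\,spk\,(T-k).$$
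The error terms do not depend on the species, on $P_0$ or on $T$. Since $\mathbb E\sum_{t<T}\ln\Phi^t=sV_0T-\mathcal L$, Lemma 5.2 completes the proof. ∎

**Theorem 8.4 [Main 2].** Assume (A1) and (A2), and let $\Pi=I+pR$.

**(a)** Put $D=\lceil\log_2(1/(ps^2))\rceil$. As $p\to0$, uniformly for $0<s\le(\ln2)/2$,
$$sV_0-\Lambda_2=(1+o(1))\,s\,(V_0-V_D).$$
If also $pD\to0$, this equals $(1+o(1))\,\Delta sp\log_2(1/(ps^2))$.

**(b)** As $p/s\to0$,
$$sV_0-\Lambda_1\ge(1-o(1))\,\Delta sp\cdot\frac{\ln(s/p)}s.$$

*Proof.* (a) Note that $D\ge\log_2(1/p)\to\infty$. By passing to subsequences, we may assume that $pD\to x\in[0,\infty]$ and that $s$ converges.

*The loss is attained.* Use the polling species with $\eta=p$ and delay
$$D^+=D+\big\lceil\log_2\big(c^{-1}\ln(4n/p)\big)\big\rceil=(1+o(1))D.$$
Then $\xi\le p$. By (6), the loss is at most $s(V_0-V_{D^+}+2p)$. By Lemma 8.1, this is $(1+o(1))s(V_0-V_D)$.

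*The loss is necessary.* Fix $\delta\in(0,1)$ and put $k=\lfloor(1-\delta)D\rfloor$.

First let $x>0$. Since $p\log(1/p)\to0$, we have $D=(2+o(1))\log_2(1/s)$, and hence $s2^{k/2}\to0$. By (3) and Lemma 8.1,
$$\Lambda_2/s\le v((1-\delta)x)+o(1).$$
Letting $\delta\to0$ proves the claim in this case.

Now let $x=0$, and take $\zeta=\min(pD^2,\sqrt{pD})$. Then $\zeta\to0$ and $pk=o(\zeta)$. We check the hypothesis of Lemma 8.3, using $ps^2\le2^{1-D}$.

- If $s\to0$, then (9) gives $H_j\le8D^42^{-\delta D}\exp(sD)\to0$.
- If $s$ has a positive limit, use $\varepsilon_j\le k\zeta\le pD^3=O(D^32^{-D})$. Apply Lemma 8.2 with a parameter $\delta'$ so small that $(2+2\delta')^{1-\delta}<2$. Again $\max_{j\le k}H_j\to0$, uniformly over species and settled pairs.

So the loss is at least $(1-\delta-o(1))\Delta spD$. Let $\delta\to0$ and apply Lemma 8.1.

(b) Put $y=\ln(s/p)\to\infty$, $k=\lfloor(1-\delta)y/s\rfloor$ and $\zeta=y^2\exp(-y)$. Then $pk\le y\exp(-y)=o(\zeta)$. With $b=1$, inequality (9) gives $H_j\le4y^4\exp(-\delta y)\to0$. Apply Lemma 8.3 and let $\delta\to0$. ∎

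## 9 Fixed Environment Chains: A Phase Transition

Now fix $\Pi$ and $f$, assume (A1) and (A3), and let $s\to0$.

Let $\mathcal V\subseteq\mathbb R^{\mathcal E}$ be the smallest $\Pi$-invariant subspace containing all the differences $f(\cdot,a)-f(\cdot,a')$. It is nonzero by (A1), and its vectors have $\pi$-mean zero by (A3). Let $\lambda<1$ be the spectral radius of $\Pi$ on $\mathcal V$. Let $d+1$ be the largest size of a Jordan block of $\Pi|_{\mathcal V}$ whose eigenvalue has modulus $\lambda$. For reversible chains, $d=0$.

**Theorem 9.1 [Main 3].** Under (A1) and (A3), as $s\to0$ we have $\Lambda_1=\Theta(s^2)$, $\Lambda_{\rm MWU}=\Theta(s^2)$, and
$$\Lambda_2=\begin{cases}\Theta(s^2)&\text{if }2\lambda^2<1,\\ s^{2+o(1)}&\text{if }2\lambda^2=1,\\ \Theta\big(s^{1+2\log_2(1/\lambda)}\log^d(1/s)\big)&\text{if }2\lambda^2>1.\end{cases}$$

*Proof.* We have $\omega_j=\max_{a,a'}\|\Pi^j(f(\cdot,a)-f(\cdot,a'))\|_\infty$. The space $\mathcal V$ has a basis of vectors of the form $\Pi^i(f(\cdot,a)-f(\cdot,a'))$, and $\Pi$ does not increase the maximum norm. Therefore $\omega_j=\Theta(\|\Pi^j|_{\mathcal V}\|)$. This is $\Theta(j^d\lambda^j)$ if $\lambda>0$, and is eventually zero if $\lambda=0$.

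All three classes contain a one-gene species whose mutation redraws the phenotype uniformly in every generation. Its growth rate is
$$\sum_e\pi_e\ln\Big(\frac1n\sum_a\exp(sf(e,a))\Big)=\frac{s^2}2\sum_e\pi_e\operatorname{Var}_af(e,a)+O(s^3)=\Omega(s^2).$$
If $b\lambda^2<1$, letting $k\to\infty$ in (2) gives $O(s^2)$. This settles $\Lambda_1$, $\Lambda_{\rm MWU}$ and the first case for $\Lambda_2$.

For the other cases, take $k=\lfloor2\log_2(1/s)\rfloor$ in (2). If $2\lambda^2=1$, the bound is $O(s^2k^{d+1})$. If $2\lambda^2>1$, the sum has the order of its last term, and the bound is $O(sk^d\lambda^k)$. Here $\lambda^k=\Theta(s^{2\log_2(1/\lambda)})$.

For the matching lower bound, use the polling species with $\eta=1/2$. Choose $D=k+O(1)$ so that $\xi\le\pi_{\min}/(4n)$. By (A3),
$$V_D=\sum_e\pi_e\Big(\max_af_D(e,a)-\frac1n\sum_af_D(e,a)\Big)\ge\frac{\pi_{\min}\,\omega_D}n.$$
Now (7) gives $\Lambda_2\ge s\pi_{\min}\omega_D/(4n)=\Omega(sk^d\lambda^k)$. ∎

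## 10 Discussion on the Assumptions and Examples

### 10.1 On mutation and the number of genes

Each gene of the polling species, viewed alone, mutates by a fixed matrix. The construction uses structured matrices in place of uniform ones, starts with synchronized ages, and makes different genes share their randomness. Theorem 7.1(a) shows that in the MWU model, structured matrices and synchronization are not enough.

With two parents and independent mutation, we can rule out genomes of bounded length. Without selection, the $L$ genes of an individual descend from at most $L$ ancestors in any earlier generation. So $\Gamma^jP$ is the image of $P^{\otimes L}$ under a stochastic matrix, and (4) and (2) hold with $\sqrt L$ in place of $b^{j/2}$. In the two-season environment, such a species dies out once $p\ge\sqrt L\,s/(8\theta-4)$.

If mutation may depend on the whole genotype, two genes suffice for all our constructions. Let each allele encode a full polling genome, and let the offspring take one gene from each parent. Mutation recombines and mutates the two encoded genomes, then writes the result on both genes.

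### 10.2 On the strength of selection

Theorem 8.4(a) needs some bound on $s$. In the two-season environment, consider an asexual species that flips its phenotype with probability $p$. The single lineage that follows the environment exactly shows that the loss is at most the entropy rate, which is $(1+o(1))p\ln(1/p)$; compare [KL05]. For fixed $s>\ln2$, this is smaller than $sp\log_2(1/p)$.

### 10.3 On finite populations

In the *sampled model*, $P_t$ is the empirical distribution of $N^t$ individuals. The next generation consists of $N^{t+1}=\lfloor N^t\Phi^t\rfloor$ independent draws from $\Gamma(\mathcal S_{e_t}P_t)$. The exponential separation persists, as proved in the Appendix.

**Proposition 10.1.** In the sampled two-season model, every asexual species goes extinct with probability one if $p\ge s/(8\theta-4)$. Under the hypotheses of Theorem 7.1(b), some sexual species survives with probability tending to one as $N^0\to\infty$.

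## 11 Conclusion and Open problems

Sex with correlated mutation can stand in for a sensor whose delay is logarithmic in $1/s$, while asexual inheritance needs a delay of order at least $1/s$. Several questions remain open.

- Can a two-parent species with independent mutation and very many genes survive seasons of length $o(1/s)$? Section 10.1 rules this out only for bounded $L$.
- What is the optimal lag for $s>(\ln2)/2$, and what is the logarithmic factor at $2\lambda^2=1$?
- Can something close to polling arise by gradual selection on modifiers of mutation and recombination?

## Appendix: Missing proofs

### A.1 Proof of Lemma 5.1

(1) The distribution $\Gamma P$ is the image of $P^{\otimes b}$ under a stochastic matrix. With $h=h(P,Q)$,
$$h(P^{\otimes b},Q^{\otimes b})^2=2-2(1-h^2/2)^b\le bh^2.$$

(2) Rescale the fitness vector $w$ into $[\exp(-s),1]$. Apply (10) to $x=\sqrt{wP}$ and $y=\sqrt{wQ}$, for which $\|x-y\|\le h(P,Q)$ and $\|x\|\|y\|\ge\exp(-s)$.

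(3) Write $u=f(e,\varphi)$, and let $P^{(\tau)}\propto\exp(\tau su)P$ for $\tau\in[0,1]$. The variance of $u$ under any distribution is at most $1/4$. Hence
$$\Big\|\frac d{d\tau}\sqrt{P^{(\tau)}}\Big\|=\frac s2\sqrt{\operatorname{Var}_{P^{(\tau)}}u}\le\frac s4,\qquad \frac d{d\tau}\mathrm{KL}(P^{(\tau)}\|P)=\tau s^2\operatorname{Var}_{P^{(\tau)}}u\le\frac{\tau s^2}4.$$
Integrate over $\tau$.

(4) Rescale both fitness vectors $w,w'$ to equal $1$ at $a$. For $x=\sqrt{w'Q}$ and $y=\sqrt{wQ}$,
$$\|x-y\|\le\big(\exp(s/2)-\exp(-s/2)\big)\sqrt{Q(\varphi\ne a)},\qquad\|x\|\|y\|\ge\exp(-s).$$
Now use (10) and $\exp(s)-1\le2s$. ∎

### A.2 Proof of Lemma 5.2

Fix $T$. Let $F(e)$ be the supremum, over admissible $P_0$, of $\mathbb E[\sum_{t<T}\ln\Phi^t\mid e_0=e]$. The hypothesis gives $\pi[F]\le\alpha T+o(T)$.

From any initial condition, the block sums $X_i=\sum_{iT\le t<(i+1)T}\ln\Phi^t$ are bounded and satisfy $\mathbb E[X_i\mid\mathcal F_{iT}]\le F(e_{iT})$. Apply the strong law for bounded martingale differences, and the ergodic theorem for the irreducible chain $\Pi^T$. This gives $\limsup t^{-1}\ln N^t\le\pi[F]/T$ almost surely. Let $T\to\infty$. ∎

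### A.3 Proof of Corollary 7.2

For the sexual species, take $K$ disjoint copies of the genome in Theorem 7.1(b), with independent mutation symbols. The copies remain independent under (1), so their growth rates add. After halving the fitnesses, the growth rate is at least $Ks\eta/2-\ln2$. This is positive for $K\ge2/(s\eta)$.

For an asexual species, $N^T/N^0$ is an average of $\prod_{t<T}W^{e_t}_{a_t}$ over phenotype sequences, with weights that do not depend on the environment. We may start the chain at stationarity, since any other start increases expectations by a factor of at most $2^K$. For a fixed phenotype sequence, the expectation factors over the $K$ coordinates. Writing $x=s/2$, each factor is
$$\exp\big(sT(\tfrac12-\theta)\big)\;\mathbb E\prod_{t<T}(\cosh x+a_te_t\sinh x).$$

Every moment $\mathbb E\prod_{t\in I}e_t$ is zero or a power of $1-2p\ge0$. So the last expectation is largest when $a_t\equiv1$. It is then $O(r^T)$, where $r$ is the top eigenvalue of $\operatorname{diag}(\exp(x),\exp(-x))\,\Pi$. Since $x,p\le1/2$,
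$$r=(1-p)\cosh x+\sqrt{(1-p)^2\sinh^2x+p^2}\le\cosh x+\frac{\sinh^2x}{2p}\le1+\frac{s^2}{4p}.$$
By hypothesis $s/(4p)<\theta-1/2$, so $\mathbb EN^T\to0$. Markov's inequality shows that survival has probability zero. ∎

### A.4 Proof of Proposition 10.1

Condition on the environment sequence. For an asexual species, linearity shows that the expected genotype counts are at most those of the deterministic model. These tend to zero because $\Lambda_1<0$. Extinction follows.

For the sexual claim, modify the species of Theorem 7.1(b). Let each allele also count time modulo $T$, a large multiple of $D+1$. Let mutation reset all symbols to $*$ when this count returns to zero. Every block of $T$ generations then begins with the same single genotype, in both models.

Inequality (8) applies to all but the first $D+1$ generations of a block. So for large $T$, the deterministic log-growth per block has positive stationary mean, say $3\delta$. By the ergodic theorem, there is an almost surely finite $Z$ such that, for every $i$, the deterministic log-growth over the first $i$ blocks is at least $2\delta i-Z$.

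The species and $T$ are now fixed. The update maps are Lipschitz, and the fitnesses are bounded above and away from zero. By Hoeffding's inequality, a sampled block that starts with $N$ individuals has log-growth within $\delta$ of the deterministic value, except with probability at most $C\exp(-c'N)$. The constants are uniform over environment sequences.

Until the first such failure, block $i$ starts with at least $N^0\exp(\delta i-Z)$ individuals. Given the environment, the probability of any failure is therefore at most
$$\sum_{i\ge0}C\exp\big(-c'N^0\exp(\delta i-Z)\big).$$
This tends to zero as $N^0\to\infty$, and without a failure the population survives. Bounded convergence over the environment completes the proof. ∎
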